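\documentclass[preprint,3p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\begin{frontmatter}

\title{The Exact Remainder in the Edgeworth Expansion for Semi-hard Triplet Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the remainder in the Edgeworth expansion of the semi-hard triplet loss at a fixed margin, for expansions of any order.
The distance difference $\Delta$ is assumed only to have enough moments and a nonzero mean.
Either the rescaled remainder is unbounded in both directions, or its limit points fill an interval, which we identify.
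We also obtain a formula, with exact constant, for its mean square over short windows of batch sizes.
In particular, under four moments, a first-order expansion with error $O(N^{-1})$ holds at one margin if and only if $\liminf_{t\to\infty}t^2(1-|\E e^{it\Delta}|)>0$.
The underlying result concerns arbitrary i.i.d.\ sums: on polynomial scales, the limit superior of the Edgeworth error at any single point $x\neq0$ is exactly $e^{-x^2/2}$ times that of the uniform error.
\end{abstract}

\end{frontmatter}

\section{Introduction}
In metric learning, an embedding is trained so that distances reflect similarity, for tasks such as face verification~\citep{chopra} and nearest neighbor classification~\citep{weinberger}.
The triplet loss asks that an anchor be closer to a positive sample than to a negative one by a margin $\alpha$.
Semi-hard mining~\citep{schroff} keeps only the triplets whose distance difference $\Delta$ lies in $(0,\alpha)$, which creates a jump of height $\alpha$ in the loss at $\Delta=0$.
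Kimura~\citep[Theorem~3.3]{kimura} stated a first-order Edgeworth expansion for this loss in the batch size $N$, with error $O(N^{-1})$, under four moments.
That computation is carried out with a density.
A density is not available for quantized embeddings or for triplets drawn from a finite data set.
Because of the jump, the question is then how large the Edgeworth error of a distribution function is at one prescribed point.

Earlier work mostly concerns the uniform error.
The classical theory covers laws that satisfy Cram\'er's condition and lattice laws~\citep{esseen,gk,br}, and weaker sufficient conditions of Diophantine type are given in~\citep{angst,fl}.
The closest result is due to Bobkov~\citep{bobkov}, who characterized uniform rates between $N^{-1/2}$ and $N^{-1}$ through the characteristic function, up to logarithmic factors.
A related uniform criterion for stationary sequences is given in~\citep{jwz}.
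A lower bound for the uniform error, however, gives no information at a prescribed point.
At fixed points, the oscillation in $N$ is understood for lattice laws~\citep{esseen,bcd}, and Dolgopyat and Fernando~\citep{df} describe the error for finitely supported laws with randomly chosen parameters.
For the plain normal approximation, certain pairs of points determine the uniform rate~\citep{hall}, but no single point does~\citep{hw}.

This paper shows that, once the Edgeworth terms are subtracted, every single nonzero point determines the polynomial rate, together with its constant.
Let $D_N$ be the Edgeworth error of the distribution function and let $r>1/2$.
For every law with enough moments and every $x\ne0$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro}
\limsup_{N\to\infty}N^r|D_N(x)|=e^{-x^2/2}\,\limsup_{N\to\infty}N^r\sup_z|D_N(z)|
\end{equation}
in $[0,\infty]$.
It also decides when this quantity is zero, finite or infinite, and in the finite case it identifies all limit points of $N^rD_N(x)$ and of the rescaled remainder of the loss.
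When $\E\Delta\neq0$, we deduce a necessary and sufficient condition for the expansion of~\citep{kimura}, correct the sign of its first-order term, and find the best asymptotic constant in its error term.
Theorem~\ref{thm:ms} then computes the mean square of the remainder from the characteristic function.

\section{Preliminary}
Let $f$ be an embedding, $d$ a distance, and $(X_a,X_p,X_n)$ a random triplet consisting of an anchor, a positive and a negative sample.
Put $\Delta\coloneqq d(f(X_a),f(X_n))-d(f(X_a),f(X_p))$, with mean $\mu_\Delta$ and variance $\sigma_\Delta^2>0$.
Throughout, $s\ge4$ is an integer and
\begin{equation}\label{eq:standing}
\E|\Delta|^s<\infty,\qquad \frac12<r\le\frac{s-2}{2},\qquad b\coloneqq r-\frac12 .
\end{equation}
Write $Y\coloneqq(\Delta-\mu_\Delta)/\sigma_\Delta$, $v(t)\coloneqq\E e^{itY}$, $q(t)\coloneqq1-|v(t)|^2$ and $\zeta_y\coloneqq(y-\mu_\Delta)/\sigma_\Delta$.
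Let $Z_N$ be the sum of $N$ independent copies of $Y$ divided by $\sqrt N$.
Its distribution function is $F_N$ and its characteristic function is $v_N(u)\coloneqq v(u/\sqrt N)^N$.

The semi-hard loss function is $\ell_\alpha(y)\coloneqq(\alpha-y)1_{\{0<y<\alpha\}}$.
The population loss $\E\ell_\alpha(\Delta)$ does not involve $N$.
The proof in~\citep{kimura} integrates $\ell_\alpha$ against an expansion of the law of $\mu_\Delta+\sigma_\Delta Z_N$, so the quantity being expanded is
\begin{equation}\label{eq:loss}
\cL_N(\alpha)\coloneqq\E\,\ell_\alpha(\mu_\Delta+\sigma_\Delta Z_N)=\sigma_\Delta\int_{\zeta_0}^{\zeta_\alpha}F_N(z)\,dz-\alpha F_N(\zeta_0).
\end{equation}
The equality follows from $\ell_\alpha(y)=\int_0^\alpha1_{\{0<y\le t\}}dt$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $G_N\coloneqq\sum_{j=0}^{s-2}N^{-j/2}Q_j$ be the Edgeworth approximation of $F_N$.
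With $\gamma_j$ the cumulants of $Y$, the first terms are $Q_0=\Phi$,
\begin{equation*}
Q_1(z)=-\frac{\gamma_3}{6}(z^2-1)\phi(z),\qquad
Q_2(z)=-\Big[\frac{\gamma_4}{24}(z^3-3z)+\frac{\gamma_3^2}{72}(z^5-10z^3+15z)\Big]\phi(z).
\end{equation*}
Define $\cL^{(j)}_\alpha\coloneqq\sigma_\Delta\int_{\zeta_0}^{\zeta_\alpha}Q_j(z)\,dz-\alpha Q_j(\zeta_0)$.
In particular,
\begin{align*}
\cL^{(0)}_\alpha&=(\alpha-\mu_\Delta)\big[\Phi(\zeta_\alpha)-\Phi(\zeta_0)\big]+\sigma_\Delta\big[\phi(\zeta_\alpha)-\phi(\zeta_0)\big],\\
\cL^{(1)}_\alpha&=\frac{\gamma_3}{6}\Big\{\sigma_\Delta\big[\zeta_\alpha\phi(\zeta_\alpha)-\zeta_0\phi(\zeta_0)\big]+\alpha(\zeta_0^2-1)\phi(\zeta_0)\Big\}.
\end{align*}
The first-order coefficient printed in~\citep{kimura} simplifies to $-\cL^{(1)}_\alpha$, because the term $Q_1'(z)=\frac{\gamma_3}{6}(z^3-3z)\phi(z)$ enters there with a minus sign.
With $D_N\coloneqq F_N-G_N$, the remainder is
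\begin{equation}\label{eq:rem}
\cR_N(\alpha)\coloneqq\cL_N(\alpha)-\sum_{j=0}^{s-2}N^{-j/2}\cL^{(j)}_\alpha=-\alpha D_N(\zeta_0)+\sigma_\Delta\int_{\zeta_0}^{\zeta_\alpha}D_N(z)\,dz .
\end{equation}
We describe it through the following constants in $[0,\infty]$, where $1/0=\infty$:
\begin{equation}\label{eq:constants}
\Theta\coloneqq\limsup_{t\to\infty}\chi(t)\quad\text{with}\quad\chi(t)\coloneqq\frac{1}{t\,q(t)^b},\qquad
\Lambda_\pm\coloneqq\sqrt{2\pi}\,\limsup_{N\to\infty}N^r\sup_z\big(\pm D_N(z)\big).
\end{equation}

Two classical estimates are used.
The Fourier--Stieltjes transform $g_n$ of $G_n$ is $e^{-u^2/2}$ times a polynomial whose degree and coefficients are bounded in $n$.
There are $c>0$ and $\rho_n\to0$ such that
\begin{equation}\label{eq:cf}
|v_n(u)-g_n(u)|\le\rho_n\,n^{-(s-2)/2}|u|^se^{-u^2/8}\qquad(|u|\le c\sqrt n);
\end{equation}
see~\citep[\S41]{gk} or~\citep[Theorem~9.12]{br}.
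The second is van der Corput's inequality~\citep[Theorems~5.9, 5.11 and~5.13]{titchmarsh}.
If $m\ge2$, $H\ge1$, and a real function $\psi\in C^m[N,N+H]$ satisfies $0<\nu\le|\psi^{(m)}|\le\kappa\nu$, then
\begin{equation}\label{eq:vdc}
\frac1H\Big|\sum_{N<n\le N+H}e^{i\psi(n)}\Big|\le C_{m,\kappa}\Big(\nu^{1/(2^m-2)}+H^{-2^{2-m}}\nu^{-1/(2^m-2)}\Big).
\end{equation}

We fix positive integers $H=H_N$ with $H/N\to0$ and $H/N^{3/4}\to\infty$, and write $\Av$ for the average over $N<n\le N+H$.
Constants $C,C_0$ depend only on $s$, $r$ and the law of $\Delta$.
The symbols $O$ and $o$ refer to $N\to\infty$ and may depend on all other fixed parameters.

\section{Main Results}
The remainder comes from the frequencies at which $|v|$ is close to one.
We first locate them, then show that near a given batch size they produce a trigonometric polynomial on a torus.
The main point is that varying the batch size at a fixed $x\ne0$ explores the same torus as varying the argument at a fixed batch size.

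Let $\beta\coloneqq\E Y^4$ and $\delta\coloneqq1/(16\sqrt\beta)$.
We call the elements of
\begin{equation*}
\cT\coloneqq\{t\in\mathbb R\colon q'(t)=0,\ q(t)\le\delta^2\}
\end{equation*}
\emph{resonances}.
This set is symmetric and contains $0$.
For $t\in\cT$, let $\theta(t)\coloneqq\arg v(t)$, and let $\eta_t\in(-\pi,\pi]$ be congruent to $tY-\theta(t)$ modulo $2\pi$.
Splitting a Fourier integral at such points goes back to~\citep{esseen} for lattice laws, and is used in~\citep{df} for finitely supported laws.

\begin{lemma}\label{lem:res}
The function $\sqrt q$ is even and subadditive, and the following hold.
\begin{enumerate}
\item[(i)] If $t\in\cT$ and $|u|\le3\delta$, then $q(t+u)\ge q(t)+u^2/2$. Distinct resonances are more than $3\delta$ apart.
\item[(ii)] If $q(t')\le\delta^2/4$, there is $t\in\cT$ with $|t-t'|<\delta$ and $q(t)\le q(t')$.
\item[(iii)] If $t\in\cT$, then $\E\sin\eta_t=\E[Y\sin\eta_t]=0$, $\E\eta_t^2\le Cq(t)$ and $\E[|Y|\eta_t^2]\le Cq(t)^{3/4}$. Moreover, for all $u$,
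\begin{equation}\label{eq:taylor}
\Big|\frac{v(t+u)}{v(t)}-1+\frac{u^2}{2}\Big|\le C\big(q(t)^{3/4}|u|+q(t)^{1/2}u^2+|u|^3\big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tilde Y$ be the difference of two independent copies of $Y$.
Then $q(t)=\E(1-\cos t\tilde Y)=\frac12\E|1-e^{it\tilde Y}|^2$.
Hence $\sqrt q$ is even and subadditive, and $\sqrt{q(t)}\le|t|$.
Since $\E\tilde Y^4=2\beta+6\le8\beta$, the Cauchy--Schwarz inequality gives
\begin{equation*}
q''(t)=2-\E\big[\tilde Y^2(1-\cos t\tilde Y)\big]\ge2-4\sqrt{\beta q(t)} .
\end{equation*}
So $q''\ge1$ wherever $\sqrt q\le4\delta$, and in particular within distance $3\delta$ of any point where $\sqrt q\le\delta$.
This proves (i).
For (ii), let $t$ minimize $q$ on $[t'-\delta,t'+\delta]$.
Strong convexity gives $(t-t')^2/2\le q(t')\le\delta^2/4$, so $t$ is an interior point and $q'(t)=0$.

For (iii), we have $\E e^{i\eta_t}=|v(t)|\ge1/2$ and $0=q'(t)=2|v(t)|\,\E[Y\sin\eta_t]$, which give the two identities.
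Next, $\E\eta_t^2\le\frac{\pi^2}{2}\E(1-\cos\eta_t)\le\frac{\pi^2}{2}q(t)$.
By H\"older's inequality, $\E[|Y|\eta_t^2]\le\beta^{1/4}(\E|\eta_t|^{8/3})^{3/4}\le Cq(t)^{3/4}$.
Consequently,
\begin{equation*}
|v'(t)|=\big|\E[Y(\cos\eta_t-1)]\big|\le Cq(t)^{3/4},\qquad
\big|e^{-i\theta(t)}v''(t)+1\big|=\big|\E[Y^2(1-e^{i\eta_t})]\big|\le Cq(t)^{1/2}.
\end{equation*}
Taylor's formula, with $|v'''|\le\E|Y|^3$ and $1-|v(t)|\le q(t)$, yields~\eqref{eq:taylor}.
\end{proof}

Since $|v|^n\le e^{-nq/2}$, parts (i) and (ii) imply
\begin{equation}\label{eq:decay}
\begin{aligned}
|v(t+w/\sqrt n)|^n&\le e^{-nq(t)/2-w^2/4}&&\text{if }t\in\cT,\ |w|\le\delta\sqrt n,\\
|v(t')|^n&\le e^{-n\delta^2/8}&&\text{if }\operatorname{dist}(t',\cT)\ge\delta .
\end{aligned}
\end{equation}
Combining~\eqref{eq:cf} with the first bound at $t=0$, which covers $c\sqrt n\le|u|\le\delta\sqrt n$, we obtain
\begin{equation}\label{eq:central}
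\int_{|u|\le\delta\sqrt n}|v_n(u)-g_n(u)|\big(|u|^{-1}+u^{-2}\big)\,du+\int_{|u|>\delta\sqrt n}|g_n(u)|\,du=o(n^{-r}).
\end{equation}
The nonzero resonances will be measured on the scale
\begin{equation}\label{eq:MN}
M_N\coloneqq N^{-b}+\sup_{t\ge\delta}\frac{1}{t\,(1+Nq(t))^b},\qquad\text{for which}\quad N^{-b}\le M_N\le1+\frac1\delta .
\end{equation}
The sequence $N^bM_N$ increases to $M_*\coloneqq1+\sup_{t\ge\delta}\chi(t)$.
If $q$ has a positive zero, then it vanishes at all multiples of that zero and $\Theta=\infty$.
Otherwise $\chi$ is continuous.
Hence $M_*<\infty$ if and only if $\Theta<\infty$.

The next lemma uses a spacing argument that is familiar from small ball estimates~\citep{rv,ks}.
It also shows that only the jump of the loss matters.

\begin{lemma}\label{lem:sum}
For $p\in\{3/2,2\}$ and all $N$,
\begin{equation}\label{eq:sum}
\sum_{t\in\cT\setminus\{0\}}e^{-Nq(t)/4}\,|M_Nt|^{-p}\le C .
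\end{equation}
Moreover, uniformly in $N\le n\le2N$ and $\alpha>0$,
\begin{equation}\label{eq:jump}
|\cR_n(\alpha)+\alpha D_n(\zeta_0)|\le\frac{CM_N^2}{N}+o(N^{-r})=o\Big(\frac{M_N}{\sqrt N}\Big).
\end{equation}
\end{lemma}
\begin{proof}
For an integer $k\ge1$, let $\cT_k\coloneqq\{t\in\cT\colon Nq(t)\le k\}$.
Distinct $t,t'\in\cT_k$ satisfy $|t-t'|>\delta$ and, by subadditivity, $1+Nq(t-t')\le5k$.
Thus $M_N|t-t'|\ge(5k)^{-b}$ by~\eqref{eq:MN}.
As $0\in\cT_k$, the sum in~\eqref{eq:sum} is at most $2\sum_{k\ge1}e^{-(k-1)/4}(5k)^{bp}\sum_{j\ge1}j^{-p}$.

The function $D_n$ is bounded and integrable, with Fourier transform $(v_n(u)-g_n(u))/(-iu)$.
Plancherel's identity gives
\begin{equation*}
\Big|\int_{\zeta_0}^{\zeta_\alpha}D_n(z)\,dz\Big|\le\frac1\pi\int_{\mathbb R}\frac{|v_n(u)-g_n(u)|}{u^2}\,du
\le\frac CN\sum_{t\in\cT\setminus\{0\}}\frac{e^{-Nq(t)/2}}{t^2}+o(N^{-r}).
\end{equation*}
Here we used~\eqref{eq:decay}, \eqref{eq:central}, and the fact that $|t+w/\sqrt n|\ge2|t|/3$ for $t\in\cT\setminus\{0\}$ and $|w|\le\delta\sqrt n$.
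Now~\eqref{eq:jump} follows from~\eqref{eq:rem}, \eqref{eq:sum} and~\eqref{eq:MN}.
\end{proof}

We turn to the phases of the resonances.
They need not be independent.
The following lemma shows that they obey the same relations whether the batch size or the argument is varied.

\begin{lemma}\label{lem:equi}
Fix $J\ge0$.
For $N$ in an infinite set, let $t_1<\dots<t_J$ be positive resonances, depending on $N$, with $q(t_j)=O(N^{-1})$ and $t_j=O(N^b)$.
Define
\begin{equation*}
\xi_n(z)\coloneqq\big((n-N)\theta(t_j)-\sqrt n\,t_jz\big)_{j\le J}\in(\mathbb R/2\pi\mathbb Z)^J .
\end{equation*}
There is a closed connected subgroup $\GG$ of this torus such that, along a subsequence, the following hold.
\begin{enumerate}
\item[(a)] If $z_N$ is bounded and $N\le n_N\le N+H$, then all limit points of $\xi_{n_N}(z_N)$ lie in $\GG$.
\item[(b)] For every $x\ne0$, the law of $\xi_n(x)$, with $n$ uniform on $\{N+1,\dots,N+H\}$, converges weakly to the Haar probability measure of $\GG$.
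\item[(c)] The law of $\xi_N(z)$, with $z$ uniform on $[0,N^{-1/4}]$, has the same limit.
\item[(d)] The functions $1,e^{\pm iy_1},\dots,e^{\pm iy_J}$ of $y\in\GG$ are orthonormal for this measure.
\end{enumerate}
\end{lemma}
\begin{proof}
For $k\in\mathbb Z^J$, put $\tau\coloneqq\sum_jk_jt_j$ and $\vartheta\coloneqq\sum_jk_j\theta(t_j)$, so that
\begin{equation*}
e^{ik\cdot\xi_n(z)}=e^{i(n-N)\vartheta-i\sqrt n\,\tau z}.
\end{equation*}
By a diagonal argument, we may assume for each $k$ that either $|\tau|\le\delta$ for all large $N$, or $|\tau|>\delta$ for all large $N$.
Let $\Gamma$ be the set of $k$ of the first kind.

Let $k\in\Gamma$.
Subadditivity gives $q(\tau)=O(N^{-1})$, and Lemma~\ref{lem:res}(i) at the origin then gives $\tau^2=O(N^{-1})$.
Hence $v(\tau)=1+O(N^{-1})$ and $\E[Ye^{i\tau Y}]=i\tau+O(N^{-1})$.
On the other hand,
\begin{equation*}
e^{i(\tau Y-\vartheta)}=\exp\Big(i\sum_jk_j\eta_{t_j}\Big)=1+i\sum_jk_j\sin\eta_{t_j}+O\Big(\sum_j\eta_{t_j}^2\Big),
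\end{equation*}
with a constant depending only on $k$.
Take the expectation of this identity, and of its product with $Y$.
By Lemma~\ref{lem:res}(iii), $e^{-i\vartheta}v(\tau)=1+O(N^{-1})$ and $\E[Ye^{i\tau Y}]=O(N^{-3/4})$.
Therefore
\begin{equation*}
e^{i\vartheta}=1+O(N^{-1}),\qquad\tau=O(N^{-3/4}).
\end{equation*}
Since $H=o(N)$, it follows that
\begin{equation}\label{eq:trivial}
e^{ik\cdot\xi_n(z)}\to1\quad\text{uniformly for bounded $z$ and $N\le n\le N+H$.}
\end{equation}
It also follows that $\Gamma=\{k\colon\tau\to0\}$, so $\Gamma$ is a subgroup and $\mathbb Z^J/\Gamma$ is torsion free.
By duality, the group $\GG\coloneqq\{y\colon e^{ik\cdot y}=1\text{ for all }k\in\Gamma\}$ is connected, and its Haar measure has Fourier coefficients $1_\Gamma(k)$.
Now (a) follows from~\eqref{eq:trivial}.
Part (d) holds because the numbers $0,\pm t_1,\dots,\pm t_J$ are more than $3\delta$ apart.

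For (b) and (c), it remains to show that the $k$-th Fourier coefficients tend to zero when $k\notin\Gamma$.
In (c), the modulus of this coefficient is at most $2/(\delta N^{1/4})$.
In (b), we apply~\eqref{eq:vdc} to $\psi(u)=\vartheta u-\tau x\sqrt u$.
Since $x\neq0$, for each $m\ge2$ the function $|\psi^{(m)}|$ is comparable on $[N,2N]$ to $\nu_m\coloneqq|\tau|N^{1/2-m}$.
Take the least $m\ge2$ with $\nu_m\le N^{-1/2}$.
This $m$ stays bounded because $\tau=O(N^b)$.
Also $\nu_m\ge\delta N^{-3/2}$, by $|\tau|>\delta$ if $m=2$ and by minimality otherwise.
As $2^{2-m}(2^m-2)\ge2$, we get
\begin{equation*}
\big|\Av e^{ik\cdot\xi_n(x)}\big|=O\Big(\nu_m^{1/(2^m-2)}+(H^2\nu_m)^{-1/(2^m-2)}\Big).
\end{equation*}
This tends to zero because $H^2N^{-3/2}\to\infty$.
\end{proof}

For $N\le n\le N+H$, define the normalized error
\begin{equation*}
W_n(z)\coloneqq D_n(z)/h_n,\qquad h_n\coloneqq M_N/\sqrt n,
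\end{equation*}
where the dependence on $N$ is suppressed, as it is for $\xi_n$.
Given $\epsilon\in(0,1/8]$, call a resonance $t>0$ \emph{active} if
\begin{equation*}
Nq(t)\le8\log(1/\epsilon)\qquad\text{and}\qquad M_Nt\le2\epsilon^{-2}.
\end{equation*}
The function $W_n$ may have jumps of order one, so it cannot be approximated uniformly by a continuous function.
We enclose it between two translates of one trigonometric polynomial instead.

\begin{proposition}\label{prp:sandwich}
There is a constant $C_0$ such that $\sup_z|W_n(z)|\le C_0$ for all large $N$ and $N\le n\le N+H$, and such that the following holds for every $\epsilon\in(0,1/8]$.
Every infinite set of batch sizes contains a subsequence along which the number $J$ of active resonances $t_1<\dots<t_J$ is constant, the conclusions of Lemma~\ref{lem:equi} hold, and the limits
\begin{equation*}
\omega_j\coloneqq\lim M_Nt_j\in(0,\infty),\qquad c_j\coloneqq\lim v(t_j)^N
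\end{equation*}
exist.
Put $\omega\coloneqq(\omega_j)_{j\le J}$ and
\begin{equation*}
P(y)\coloneqq2\operatorname{Re}\sum_{j=1}^Ja_je^{iy_j},\qquad a_j\coloneqq\frac{i\,c_j}{\omega_j}(1-\epsilon^2\omega_j)_+ .
\end{equation*}
Then, for all large $N$ in the subsequence, all $N\le n\le N+H$ and all $z\in\mathbb R$,
\begin{equation}\label{eq:sandwich}
\phi(z)P\big(\xi_n(z)+\epsilon\omega\big)-C_0\epsilon\le W_n(z)\le\phi(z)P\big(\xi_n(z)-\epsilon\omega\big)+C_0\epsilon .
\end{equation}
\end{proposition}
\begin{proof}
We begin with a pointwise form of Esseen's smoothing argument~\citep{esseen}.
Let $U$ have density $(1-\cos u)/(\pi u^2)$.
Its characteristic function is $(1-|\cdot|)_+$, and $\mathbb P(|\epsilon^2U|>\epsilon)\le2\epsilon$.
Set
\begin{equation*}
\widetilde W_n(z)\coloneqq\E\,W_n(z+\epsilon^2h_nU),\qquad A\coloneqq\sup_{n,z}|G_n'(z)|<\infty,\qquad B_n\coloneqq\sup_z|W_n(z)|<\infty .
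\end{equation*}
Since $F_n$ is nondecreasing, $W_n(z+h_nw)\ge W_n(z)-Aw$ for $w\ge0$.
Separating the event $|\epsilon^2U|\le\epsilon$ from its complement gives
\begin{equation}\label{eq:smooth}
\widetilde W_n(z-\epsilon h_n)-(2A+4B_n)\epsilon\le W_n(z)\le\widetilde W_n(z+\epsilon h_n)+(2A+4B_n)\epsilon .
\end{equation}

Let $K(u)\coloneqq i(1-\epsilon^2|u|)_+/u$.
By Fourier inversion,
\begin{equation*}
\widetilde W_n(z)=\frac1{2\pi}\int_{\mathbb R}\big(v_n(u)-g_n(u)\big)K(h_nu)e^{-iuz}\,du .
\end{equation*}
We have $1/h_n\le2N^r$, so the integrand vanishes for $|u|>2\epsilon^{-2}N^r$.
By~\eqref{eq:decay} and~\eqref{eq:central}, uniformly in $n$ and $z$,
\begin{equation*}
\widetilde W_n(z)=\sum_{t\in\cT\setminus\{0\}}I_t+o(1),\qquad
I_t\coloneqq\frac{e^{-i\sqrt n\,tz}}{2\pi}\int_{|w|\le\delta\sqrt n}v\Big(t+\frac w{\sqrt n}\Big)^nK\Big(M_Nt+\frac{M_Nw}{\sqrt n}\Big)e^{-iwz}\,dw .
\end{equation*}
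Here $I_{-t}=\overline{I_t}$.
Since $|t+w/\sqrt n|\ge2|t|/3$, the term $I_t$ vanishes unless $M_N|t|\le2\epsilon^{-2}$, and in that case~\eqref{eq:decay} gives
\begin{equation}\label{eq:It}
|I_t|\le Ce^{-Nq(t)/2}|M_Nt|^{-1}\le C\epsilon^{-1}e^{-Nq(t)/2}|M_Nt|^{-3/2}.
\end{equation}
By~\eqref{eq:sum}, $\sup_z|\widetilde W_n(z)|\le C/\epsilon+o(1)$.
Taking $\epsilon=1/8$ in~\eqref{eq:smooth} gives $B_n\le C+B_n/2$ for large $N$, which proves the first assertion.

Return to a general $\epsilon$.
If $Nq(t)>8\log(1/\epsilon)$, then $e^{-Nq(t)/4}\le\epsilon^2$.
So, by~\eqref{eq:It} and~\eqref{eq:sum}, the terms $I_t$ for which $|t|$ is not active have total modulus at most $C\epsilon$.
Again by~\eqref{eq:sum}, for fixed $\epsilon$ the number of active resonances is bounded, and $M_Nt$ is bounded away from zero on them.
They satisfy the hypotheses of Lemma~\ref{lem:equi}, so the required subsequence exists.

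Along it, $v(t_j)^ne^{-i(n-N)\theta(t_j)}=v(t_j)^N|v(t_j)|^{n-N}\to c_j$, because $Hq(t_j)\to0$.
For fixed $w$, \eqref{eq:taylor} gives $v(t_j+w/\sqrt n)^n/v(t_j)^n\to e^{-w^2/2}$.
Both limits are uniform in $n$, and the integrand of $I_{t_j}$ is $O(e^{-w^2/4})$.
By dominated convergence, uniformly in $n$ and $z$,
\begin{equation*}
I_{t_j}=\phi(z)\,a_j\,e^{i(n-N)\theta(t_j)-i\sqrt n\,t_jz}+o(1).
\end{equation*}
Hence $|\widetilde W_n(z)-\phi(z)P(\xi_n(z))|\le C\epsilon+o(1)$.
Finally, $\xi_n(z\mp\epsilon h_n)=\xi_n(z)\pm\epsilon\omega+o(1)$ and $\phi(z\mp\epsilon h_n)=\phi(z)+o(1)$ uniformly.
Inserting these relations into~\eqref{eq:smooth} proves~\eqref{eq:sandwich}.
\end{proof}

The uniform error and the error at one point can now both be read from the range of $P$.

\begin{proposition}\label{prp:range}
In the setting of Proposition~\ref{prp:sandwich}, let $P_\pm\coloneqq\max_{\GG}(\pm P)$ and $x\ne0$.
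Along the subsequence, the following hold.
\begin{enumerate}
\item[(i)] $P_\pm\ge0$, and $P_\pm\ge|a_j|$ for every $j$.
\item[(ii)] Every limit point of $\sup_z(\pm W_N(z))$ is within $C_0\epsilon$ of $\phi(0)P_\pm$.
\item[(iii)] Every limit point of $W_N(x)$ is within $C_0\epsilon$ of the interval $\phi(x)[-P_-,P_+]$.
\item[(iv)] For each $\lambda\in[-P_-,P_+]$, there are $n_N\in(N,N+H]$ with $\limsup|W_{n_N}(x)-\phi(x)\lambda|\le(C_0+1)\epsilon$.
\item[(v)] $\limsup\Av\big|W_n(x)-\phi(x)P(\xi_n(x)+\epsilon\omega)\big|\le3C_0\epsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:equi}(a), $\epsilon\omega=\lim\xi_N(-\epsilon h_N)$ belongs to $\GG$.
Integrals over $\GG$ are taken with respect to the Haar measure, which has full support.

(i) By Lemma~\ref{lem:equi}(d), $\int_\GG P=0$ and $|a_j|=|\int_\GG(P_\pm\mp P)e^{-iy_j}|\le\int_\GG(P_\pm\mp P)=P_\pm$.

(ii) and (iii) If $z_N\to z\in\mathbb R$, then~\eqref{eq:sandwich} and Lemma~\ref{lem:equi}(a) give $\limsup(\pm W_N(z_N))\le\phi(z)P_\pm+C_0\epsilon$.
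If $|z_N|\to\infty$, the same limit superior is at most $C_0\epsilon$.
This proves (iii) and the upper bound in (ii).
For the lower bound, let $y\in\GG$ maximize $\pm P$.
By Lemma~\ref{lem:equi}(c), there are $z_N\to0$ with $\xi_N(z_N)\to y\mp\epsilon\omega$.
Then~\eqref{eq:sandwich} gives $\liminf(\pm W_N(z_N))\ge\phi(0)P_\pm-C_0\epsilon$.

(iv) We claim that some $y\in\GG$ satisfies
\begin{equation*}
P(y+\epsilon\omega)\ge\lambda-\epsilon\qquad\text{and}\qquad P(y-\epsilon\omega)\le\lambda+\epsilon .
\end{equation*}
Otherwise, translation by $-2\epsilon\omega$ maps the subset $\{P\ge\lambda-\epsilon\}$ of $\GG$ into $\{P>\lambda+\epsilon\}$.
By translation invariance, the open set $\{|P-\lambda|<\epsilon\}$ then has measure zero.
But this set is nonempty because $\GG$ is connected, which is a contradiction.
By Lemma~\ref{lem:equi}(b), we can choose $n_N$ with $\xi_{n_N}(x)\to y$, and~\eqref{eq:sandwich} gives (iv).

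(v) By~\eqref{eq:sandwich},
\begin{equation*}
0\le W_n(x)-\phi(x)P(\xi_n(x)+\epsilon\omega)+C_0\epsilon\le\phi(x)\big[P(\xi_n(x)-\epsilon\omega)-P(\xi_n(x)+\epsilon\omega)\big]+2C_0\epsilon .
\end{equation*}
The average of the bracket tends to zero by Lemma~\ref{lem:equi}(b) and translation invariance.
\end{proof}

We are ready to state the main theorem.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:standing} and let $x\neq0$.
For the statements about the loss, let $\mu_\Delta\ne0$ and $\alpha>0$.
\begin{enumerate}
\item[(i)] If $\Theta<\infty$, then $\Lambda_\pm<\infty$, and the sets of limit points of $N^rD_N(x)$ and of $N^r\cR_N(\alpha)$ are exactly the intervals
\begin{equation*}
\phi(x)\,[-\Lambda_-,\Lambda_+]\qquad\text{and}\qquad\alpha\,\phi(\zeta_0)\,[-\Lambda_+,\Lambda_-],
\end{equation*}
respectively.
Moreover, $\Lambda_\pm\ge(2b/e)^b\,\Theta$, and $\Lambda_\pm=0$ if $\Theta=0$.
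\item[(ii)] If $\Theta=\infty$, then each of the sequences $N^rD_N(x)$ and $N^r\cR_N(\alpha)$ has limit superior $+\infty$ and limit inferior $-\infty$.
\end{enumerate}
In particular, \eqref{eq:intro} holds in all cases.
\end{theorem}
\begin{proof}
By definition and by~\eqref{eq:jump}, uniformly for $N\le n\le N+H$,
\begin{equation}\label{eq:link}
n^rD_n(x)=n^bM_N\,W_n(x),\qquad n^r\cR_n(\alpha)=-\alpha\,n^bM_N\big(W_n(\zeta_0)+o(1)\big).
\end{equation}
Here $n^bM_N\to M_*$, and $\zeta_0\ne0$ when $\mu_\Delta\neq0$.

Suppose first that $\Theta<\infty$, so that $1\le M_*<\infty$.
By~\eqref{eq:link}, it suffices to treat $D_N(x)$.
Since $W_N$ is bounded, $\Lambda_\pm$ is finite, and $\limsup_N\sup_z(\pm W_N(z))=\phi(0)\Lambda_\pm/M_*$.
By Proposition~\ref{prp:range}(ii), every subsequence provided by Proposition~\ref{prp:sandwich} satisfies
\begin{equation}\label{eq:upper}
P_\pm\le\Lambda_\pm/M_*+C\epsilon .
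\end{equation}
Start from a sequence along which $N^rD_N(x)$ converges.
By~\eqref{eq:upper} and Proposition~\ref{prp:range}(iii), its limit is within $C\epsilon$ of $\phi(x)[-\Lambda_-,\Lambda_+]$.
As $\epsilon$ is arbitrary, the limit lies in this interval.

Conversely, start from a sequence that attains the limit superior defining $\Lambda_+$.
Then Proposition~\ref{prp:range}(ii) gives $P_+\ge\Lambda_+/M_*-C\epsilon$.
By Proposition~\ref{prp:range}(iv), applied to $\lambda\in[0,P_+]$, every point of $\phi(x)[0,\Lambda_+]$ is within $C\epsilon$ of a limit point of $n^rD_n(x)$.
The set of limit points is closed, so it contains $\phi(x)[0,\Lambda_+]$.
The same argument applies to $\phi(x)[-\Lambda_-,0]$.

Let $\Theta=0$.
Since $q$ is continuous and positive on $[\delta,\infty)$, any sequence of active resonances $t$ tends to infinity with $N$.
But such resonances satisfy $\chi(t)\ge\frac12\epsilon^2(8\log(1/\epsilon))^{-b}$, because $N^bM_N\ge1$.
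So there are none for large $N$.
Hence $P=0$, and Proposition~\ref{prp:range}(ii) gives $\Lambda_\pm=0$.

Let $0<\Theta<\infty$, and take $t'\to\infty$ with $\chi(t')\to\Theta$.
Then $q(t')\to0$, and Lemma~\ref{lem:res}(ii) provides resonances $t^*\to\infty$ with $\chi(t^*)\to\Theta$.
Along $N\coloneqq\lceil2b/q(t^*)\rceil$, we have
\begin{equation*}
Nq(t^*)\to2b,\qquad|v(t^*)|^N\to e^{-b},\qquad\frac1{M_Nt^*}=\frac{(Nq(t^*))^b\chi(t^*)}{N^bM_N}\to\frac{(2b)^b\Theta}{M_*}.
\end{equation*}
For small $\epsilon$, the resonance $t^*$ is therefore eventually active, and some $j$ has $|a_j|\ge(1-C\epsilon^2)(2b/e)^b\Theta/M_*$.
Proposition~\ref{prp:range}(i) and~\eqref{eq:upper} give $\Lambda_\pm\ge(2b/e)^b\Theta$ as $\epsilon\to0$.
This proves (i).

Suppose now that $\Theta=\infty$.
We construct a sequence $N\to\infty$ and positive resonances $t^*$ with
\begin{equation}\label{eq:record}
Nq(t^*)\le2,\qquad M_Nt^*\le C .
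\end{equation}
If $q$ has a positive zero, we take it as $t^*$ for all $N$.
Otherwise $\chi$ is continuous and unbounded on $[\delta,\infty)$, so there are $t'\to\infty$ with $\chi(t')=\max_{[\delta,t']}\chi\ge1$.
Then $q(t')\to0$, and we put $N\coloneqq\lceil1/q(t')\rceil$.
We have $N^{-b}\le N^{-b}\chi(t')\le1/t'$.
The expression under the supremum in~\eqref{eq:MN} is at most $N^{-b}\chi(t')$ for $t\le t'$, and at most $1/t'$ for $t\ge t'$.
Thus $M_N\le2/t'$, and the resonance $t^*$ given by Lemma~\ref{lem:res}(ii) satisfies~\eqref{eq:record}.

Apply Proposition~\ref{prp:sandwich} to this sequence.
For small $\epsilon$ the resonance $t^*$ is active, so some $j$ has $|c_j|\ge e^{-1}$ and $\omega_j\le C$.
Hence $P_\pm\ge|a_j|\ge\lambda_0$, with $\lambda_0>0$ independent of $\epsilon$.
Choose $\epsilon$ so small that also $(C_0+1)\epsilon<\phi(x)\lambda_0/2$.
For each sign, Proposition~\ref{prp:range}(iv) gives $n_N$ with $\pm W_{n_N}(x)\ge\phi(x)\lambda_0/2$ for large $N$.
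This applies in particular to $x=\zeta_0$.
Since $M_*=\infty$, (ii) follows from~\eqref{eq:link}.
\end{proof}

The case $s=4$, $r=1$ is the setting of~\citep{kimura}.

\begin{corollary}[Validity of the First-order Expansion]\label{cor:first}
Let $\E\Delta^4<\infty$ and $\mu_\Delta\ne0$.
The following are equivalent.
\begin{enumerate}
\item[(a)] For some $\alpha>0$ and some constants $A_0,A_1$, we have $\cL_N(\alpha)=A_0+A_1N^{-1/2}+O(N^{-1})$.
\item[(b)] $\cL_N(\alpha)=\cL^{(0)}_\alpha+N^{-1/2}\cL^{(1)}_\alpha+O(N^{-1})$, uniformly on bounded sets of margins.
\item[(c)] $\liminf_{t\to\infty}t^2\big(1-|\E e^{it\Delta}|\big)>0$.
\end{enumerate}
In this case, the limit points of $N\big(\cL_N(\alpha)-\cL^{(0)}_\alpha-N^{-1/2}\cL^{(1)}_\alpha\big)$ form the interval
\begin{equation*}
\big[\cL^{(2)}_\alpha-\alpha\phi(\zeta_0)\Lambda_+,\ \cL^{(2)}_\alpha+\alpha\phi(\zeta_0)\Lambda_-\big],
\end{equation*}
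with $\Lambda_\pm$ taken at $s=4$, $r=1$.
It reduces to a point if and only if the limit inferior in (c) is infinite.
The implication from (c) to (b) also holds when $\mu_\Delta=0$.
\end{corollary}
\begin{proof}
Since $1-|v|\le q\le2(1-|v|)$ and $b=1/2$, condition (c) says that $\Theta<\infty$, and the limit inferior in (c) is infinite exactly when $\Theta=0$.
Under (c), we have $M_N=O(N^{-1/2})$.
Then (b) follows from~\eqref{eq:jump} and the bound $|W_N|\le C_0$, whatever the value of $\mu_\Delta$.
Clearly (b) implies (a).
Under (a), the sequence $N\cR_N(\alpha)$ is bounded on at least one side, so $\Theta<\infty$ by Theorem~\ref{thm:main}(ii).
The remaining statements follow from Theorem~\ref{thm:main}(i).
\end{proof}

If $\Delta$ has a density, then $\Theta=0$.
The other two regimes already occur for three-point laws.
Write $\|\cdot\|$ for the distance to the nearest integer, and recall that $\varrho$ is badly approximable if $\liminf_{k\to\infty}k\|k\varrho\|>0$.
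Such numbers include the quadratic irrationals and form a Lebesgue null set.

\begin{corollary}[Three-point Laws]
Let $\Delta$ take exactly three values $y_0<y_1<y_2$, with $\mu_\Delta\ne0$.
Put $\varrho\coloneqq(y_2-y_0)/(y_1-y_0)$, and let $s=4$, $r=1$ and $\alpha>0$.
If $\varrho$ is badly approximable, the limit points of $N\cR_N(\alpha)$ fill a bounded interval with $0$ in its interior.
Otherwise, $N\cR_N(\alpha)$ is unbounded above and below.
\end{corollary}
\begin{proof}
After a linear change of the variable $t$, the function $q$ is a positive combination of $\sin^2(\pi t)$, $\sin^2(\pi\varrho t)$ and $\sin^2(\pi(\varrho-1)t)$.
It is therefore comparable to $\|t\|^2+\|\varrho t\|^2$.
If $k$ is the integer nearest to $t$, then $\|k\varrho\|\le\|\varrho t\|+\varrho\|t\|$.
Hence $1/\Theta$ is comparable to $\liminf_kk\|k\varrho\|$, which is at most $1$ by Dirichlet's theorem.
So $\Theta>0$, and $\Theta<\infty$ exactly when $\varrho$ is badly approximable.
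Now apply Theorem~\ref{thm:main}.
\end{proof}

The assumptions $x\ne0$ and $\mu_\Delta\ne0$ cannot be removed.
Take $s=4$, $r=1$ and $\Delta=\sum_{k\ge1}\pm2^{-k!}$, with independent fair signs.
At $t=2\pi2^{k!}$, we have $t^2(1-|\E e^{it\Delta}|)\le t^44^{-(k+1)!}\to0$, so $\Theta=\infty$.
The law is symmetric and has no atoms, so $D_N(0)=0$ for all $N$.
By~\eqref{eq:jump}, $\cR_N(\alpha)=O(N^{-1})$ nevertheless.

Theorem~\ref{thm:main} concerns the values that the remainder can approach.
Our last result gives its average size in terms of the characteristic function alone.

\begin{theorem}\label{thm:ms}
Assume~\eqref{eq:standing}, $\mu_\Delta\ne0$ and $\alpha>0$, and let $H/N\to0$ and $H/N^{3/4}\to\infty$.
Then
\begin{align}
\frac1H\sum_{N<n\le N+H}\cR_n(\alpha)&=o\Big(\frac{M_N}{\sqrt N}\Big),\label{eq:mean}\\
\frac1H\sum_{N<n\le N+H}\cR_n(\alpha)^2&=\frac{2\alpha^2\phi(\zeta_0)^2}{\sqrt{\pi N}}\int_\delta^\infty\frac{|v(t)|^{2N}}{t^2}\,dt+o\Big(\frac{M_N^2}{N}\Big).\label{eq:ms}
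\end{align}
If $\Theta<\infty$, the two error terms are $o(N^{-r})$ and $o(N^{-2r})$.
If $\Theta>0$, the main term in~\eqref{eq:ms} is at least a positive multiple of $M_N^2/N$ for infinitely many $N$.
\end{theorem}
\begin{proof}
Put $x=\zeta_0$ and
\begin{equation*}
V_N\coloneqq\frac{2\sqrt N}{\sqrt\pi\,M_N^2}\int_\delta^\infty\frac{|v(t)|^{2N}}{t^2}\,dt .
\end{equation*}
By~\eqref{eq:link} and the boundedness of $W_n$, we must show that $\Av W_n(x)\to0$ and $\Av W_n(x)^2-\phi(x)^2V_N\to0$.
It suffices to bound both quantities in modulus by $C\epsilon+o(1)$ along each subsequence provided by Proposition~\ref{prp:sandwich}.

By Proposition~\ref{prp:range}(ii), $|P|\le C$ on $\GG$.
By Lemma~\ref{lem:equi}(a), it follows that $|P(\xi_n(x)+\epsilon\omega)|\le C$ for large $N$, uniformly in $n$.
Proposition~\ref{prp:range}(v) and Lemma~\ref{lem:equi}(b),(d) now give
\begin{equation*}
|\Av W_n(x)|\le C\epsilon+o(1),\qquad\Big|\Av W_n(x)^2-2\phi(x)^2\sum_j|a_j|^2\Big|\le C\epsilon+o(1).
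\end{equation*}
On the other hand, \eqref{eq:decay} shows that
\begin{equation*}
V_N=\sum_{t\in\cT,\ t>0}\frac2{\sqrt\pi}\int_{|w|\le\delta\sqrt N}\frac{|v(t+w/\sqrt N)|^{2N}}{M_N^2(t+w/\sqrt N)^2}\,dw+o(1),
\end{equation*}
and that the term with index $t$ is at most $Ce^{-Nq(t)}(M_Nt)^{-2}$.
If $t$ is not active, then $e^{-Nq(t)/4}\le\epsilon$ or $(M_Nt)^{-1/2}\le\epsilon$.
By~\eqref{eq:sum}, these terms add up to at most $C\epsilon$.
The term with index $t_j$ tends to $2|c_j|^2/\omega_j^2$, by~\eqref{eq:taylor} and dominated convergence.
Finally, $1-(1-u)_+^2\le2\sqrt u$ for $u\ge0$, so~\eqref{eq:sum} gives
\begin{equation*}
0\le\sum_j\Big(\frac{|c_j|^2}{\omega_j^2}-|a_j|^2\Big)\le2\epsilon\sum_j|c_j|^2\omega_j^{-3/2}\le C\epsilon .
\end{equation*}
Thus $|V_N-2\sum_j|a_j|^2|\le C\epsilon+o(1)$, which proves~\eqref{eq:mean} and~\eqref{eq:ms}.

If $\Theta<\infty$, then $M_N=O(N^{-b})$.
If $\Theta>0$, the sequences constructed in the proof of Theorem~\ref{thm:main} have some $c_j\ne0$, and along them $V_N\ge2|c_j|^2/\omega_j^2+o(1)$.
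\end{proof}

\section{Concluding Remarks}
\begin{itemize}
\item The margin cannot repair the expansion.
When $\mu_\Delta\ne0$, an error $O(N^{-r})$ holds either for all margins or for none, and the oscillation of the remainder is proportional to $\alpha\phi(\mu_\Delta/\sigma_\Delta)$.
The cause is the jump created by mining.
By~\eqref{eq:jump} with $s=4$ and $r=1$, the continuous part of the loss has remainder $O(N^{-1})$ for every law with four moments, in agreement with the known result for hinge functions~\citep{ej}.
\item Averaging over batch sizes removes the leading oscillation.
If $0<\Theta<\infty$, the remainder is not $o(N^{-r})$, but by~\eqref{eq:mean} its average over a short window is.
For a lattice law with maximal span $h$, the main term of~\eqref{eq:ms} is asymptotic to $\alpha^2\phi(\zeta_0)^2h^2/(12\sigma_\Delta^2N)$.
This is the variance of Esseen's sawtooth correction~\citep{esseen}, and~\eqref{eq:ms} extends that formula to arbitrary laws.
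\item Some questions remain.
The constants $\Lambda_\pm$ are identified with those of the uniform error, but we give no closed form for them.
When $\mu_\Delta=0$, the condition $\Theta<\infty$ is sufficient but not necessary.
As in~\citep{kimura}, the triplets are independent, so batches in which triplets share samples are not covered.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{chopra} S.~Chopra, R.~Hadsell, Y.~LeCun, Learning a similarity metric discriminatively, with application to face verification, in: Proc. IEEE CVPR, 2005, pp.~539--546.
\bibitem{weinberger} K.~Q. Weinberger, L.~K. Saul, Distance metric learning for large margin nearest neighbor classification, J. Mach. Learn. Res. 10 (2009) 207--244.
\bibitem{schroff} F.~Schroff, D.~Kalenichenko, J.~Philbin, FaceNet: A unified embedding for face recognition and clustering, in: Proc. IEEE CVPR, 2015, pp.~815--823.
\bibitem{kimura} M.~Kimura, Edgeworth expansion for semi-hard triplet loss, arXiv:2503.12893 (2025).
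\bibitem{esseen} C.-G. Esseen, Fourier analysis of distribution functions. A mathematical study of the Laplace--Gaussian law, Acta Math. 77 (1945) 1--125.
\bibitem{gk} B.~V. Gnedenko, A.~N. Kolmogorov, Limit Distributions for Sums of Independent Random Variables, Addison-Wesley, 1954.
\bibitem{br} R.~N. Bhattacharya, R.~Ranga Rao, Normal Approximation and Asymptotic Expansions, Wiley, 1976.
\bibitem{angst} J.~Angst, G.~Poly, A weak Cram\'er condition and application to Edgeworth expansions, Electron. J. Probab. 22 (2017), no.~59.
\bibitem{fl} K.~Fernando, C.~Liverani, Edgeworth expansions for weakly dependent random variables, Ann. Inst. Henri Poincar\'e Probab. Stat. 57 (2021) 469--505.
\bibitem{bobkov} S.~G. Bobkov, Central limit theorem and Diophantine approximations, J. Theoret. Probab. 31 (2018) 2390--2411.
\bibitem{jwz} M.~Jirak, W.~B. Wu, O.~Zhao, Sharp connections between Berry--Esseen characteristics and Edgeworth expansions for stationary processes, Trans. Amer. Math. Soc. 374 (2021) 4129--4183.
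\bibitem{bcd} L.~D. Brown, T.~T. Cai, A.~DasGupta, Confidence intervals for a binomial proportion and asymptotic expansions, Ann. Statist. 30 (2002) 160--201.
\bibitem{df} D.~Dolgopyat, K.~Fernando, An error term in the central limit theorem for sums of discrete random variables, Int. Math. Res. Not. 2023~(21) (2023) 18664--18713.
\bibitem{hall} P.~Hall, Sets which determine the rate of convergence in the central limit theorem, Ann. Probab. 11 (1983) 355--361.
\bibitem{hw} P.~Hall, J.~C.~H. Wightwick, Convergence determining sets in the central limit theorem, Probab. Theory Related Fields 71 (1986) 1--17.
\bibitem{titchmarsh} E.~C. Titchmarsh, The Theory of the Riemann Zeta-Function, 2nd ed., revised by D.~R. Heath-Brown, Oxford University Press, 1986.
\bibitem{rv} M.~Rudelson, R.~Vershynin, Smallest singular value of a random rectangular matrix, Comm. Pure Appl. Math. 62 (2009) 1707--1739.
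\bibitem{ks} B.~Klartag, S.~Sodin, Variations on the Berry--Esseen theorem, Theory Probab. Appl. 56 (2012) 403--419.
\bibitem{ej} N.~El Karoui, Y.~Jiao, Stein's method and zero bias transformation for CDO tranche pricing, Finance Stoch. 13 (2009) 151--180.
\end{thebibliography}

\end{document}
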